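# Uniform Convergence of Rank-weighted Learning: The Optimal Dependence on the Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-weighted risks, or L-risks, evaluate a predictor by a weighted average of the quantiles of its loss. Known uniform convergence bounds for general loss classes scale with the total variation or the supremum of the weight. They are therefore loose for tail risks and infinite for the Tversky–Kahneman weights of prospect theory. We determine the optimal dependence on the weight. We define a functional $V_*(w)$, the *tail variation*, and prove that a bounded loss class with uniform entropy integral $J$ has uniform error $O(V_*(w)J/\sqrt n)$. No assumption is made on the distribution or on the level sets of the losses. For every integrable weight, both $V_*(w)$ and the accompanying confidence term are optimal up to universal constants. For all integrable weights, including those with $V_*(w)=\infty$, we also find the finite-sample minimax rate up to a factor $\log\log n$. We illustrate the results on logistic regression in arbitrary dimension.

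## 1. Introduction

A predictor with small average loss may still fail badly on a small part of the population. Rank-weighted risks address this by sorting the losses and reweighting them with a function $w$ of the rank. Conditional value-at-risk (CVaR), trimmed means and the risks of cumulative prospect theory (Tversky & Kahneman, 1992) all have this form. The weights used to express risk aversion are typically large, or unbounded, near the extreme ranks.

Khim et al. (2020) proved uniform convergence of L-risks for weights of finite total variation $V_1(w)$. Their main theorem involves the Rademacher complexities of the reweighted losses and of the level sets of the losses. Their analysis yields the rate $n^{-1/2}$ for Lipschitz weights and $n^{-1/4}$ otherwise.

Later work recovered $n^{-1/2}$ for bounded weights. Lee et al. (2020) bounded the error of CVaR at level $\alpha$ using $1/\alpha$ times the Rademacher complexity $\mathfrak R_n$ of the loss class. Leqi et al. (2022) covered all bounded weights through the complexity of the level sets. Level sets can be avoided, because L-risks are $\|w\|_\infty$-Lipschitz in the Wasserstein distance (Maurer et al., 2021). Kantorovich duality and Proposition 2 of Chu & Raginsky (2023) then bound the expected uniform error, for losses in $[0,B]$, by

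$$C\|w\|_\infty\big(\mathfrak R_n+B/\sqrt n\big).\tag{1}$$

Bartl & Mendelson (2026) give related Wasserstein bounds for unbounded classes.

A better dependence on $w$ is available under combinatorial assumptions. The factor $\alpha^{-1/2}$ for CVaR is known for finite classes (Mansouri, 2026) and for the regret over VC classes of treatment rules (Burgh & Melo, 2026). Ratio-type inequalities (Giné & Koltchinskii, 2006) can be used when the level sets form a VC class. That condition fails already for Lipschitz losses on an interval. Without it, one can handle the Tversky–Kahneman weight with exponent $0.61$ through Hölder continuity in the Wasserstein distance, but the resulting rate is $n^{-0.305}$.

**Contributions.** In Section 2 we introduce the tail variation $V_*(w)$. It is at most $C\|w\|_\infty$, has order $\sqrt{\log(e/\alpha)/\alpha}$ for CVaR, and is finite for the Tversky–Kahneman weights. In Section 3 we prove that, for every weight, it is the optimal constant in the uniform entropy bound. We then treat arbitrary integrable weights. We also show that the entropy integral cannot be replaced by Rademacher complexity, since the factor $1/\alpha$ in (1) is unimprovable. Section 4 specializes the bound to logistic regression, and Section 5 proves the main theorem.

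## 2. Background and Problem Setup

This section defines the risks, the tail variation and our complexity measure. The letters $c,C$ denote positive universal constants, and $\bar s=\min(s,1-s)$.

### 2.1. L-Risk Estimation

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Each predictor $f\in\mathcal F$ has a loss $\ell_f$ with values in $[0,B]$. For measurability we assume that the loss class is pointwise separable. Let $F_f$ and $F_{f,n}$ be the population and empirical distribution functions of the loss.

A *weight* is an integrable function $w\ge0$ on $(0,1)$. Put $W(u)=\int_0^u w$. The L-risk is

$$\mathcal{LR}_w(f)=\int_0^1w(s)F_f^{-1}(s)\,ds=\int_0^B\big(W(1)-W(F_f(t))\big)\,dt,$$

and $\mathcal{LR}_{w,n}(f)$ is defined in the same way from $F_{f,n}$.

The population risk agrees with that of Khim et al. when $F_f$ is continuous. Their estimator gives the $i$th smallest loss the weight $w(i/n)/n$ and differs from ours by at most $BV_1(w)/n$. We study

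$$\Delta_n(w)=\sup_{f\in\mathcal F}|\mathcal{LR}_{w,n}(f)-\mathcal{LR}_w(f)|$$

through the pseudometric $\rho_w(F,F')=\int_0^B|W(F(t))-W(F'(t))|\,dt$.

### 2.2. Weighting Functions of Bounded Tail Variation

For $j\ge1$, *block $j$* is the set $\{s:2^{-j-1}<\bar s\le2^{-j}\}$. Let $b_j(w)$ be $2^{-j/2}$ times the essential supremum of $w$ on block $j$.

**Definition 1.** For a nonnegative sequence $b=(b_j)_{j\ge1}$, let

$$\|b\|_*=\sup_{0=j_0<j_1<\dots<j_K}\ \int_0^\infty\Big(\sum_{i:\ j_i-j_{i-1}>\zeta^2}b_{j_i}^2\Big)^{1/2}d\zeta,$$

where the supremum runs over finite increasing integer sequences. The *tail variation* of $w$ is $V_*(w)=\|b(w)\|_*$. We also set $\sigma(w)=\sup_jb_j(w)$.

We call $g_i=j_i-j_{i-1}$ the *gap* of $j_i$. Like total variation, $V_*$ is a supremum over partitions, here taken on a logarithmic scale of ranks. The functional $\|\cdot\|_*$ is monotone and subadditive, and

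$$\max\Big\{\|b\|_2,\ \sup_j\sqrt j\,b_j\Big\}\le\|b\|_*\le\sum_j\sqrt j\,b_j.\tag{2}$$

Hence $\max\{\sigma(w),\|w\|_{L^2}\}\le V_*(w)\le C\|w\|_\infty$. Square integrability alone does not make $V_*$ finite. Appendix F verifies these facts and Table 1.

*Table 1. Total variation and tail variation.*

| Weight | $V_1(w)$ | $V_*(w)$ |
|---|---|---|
| CVaR, $\alpha^{-1}\mathbf 1\{s\ge1-\alpha\}$ | $1/\alpha$ | $\asymp\sqrt{\log(e/\alpha)/\alpha}$ |
| Nondecreasing, $\int w=1$, $w\le L$ | $\le L$ | $\le C\sqrt{L\log(eL)}$ |
| Tversky–Kahneman, exponent $\kappa\in(1/2,1)$ | $\infty$ | finite |
| $\bar s^{-1/2}\log^{-\beta}(e/\bar s)$ | $\infty$ | finite iff $\beta>1/2$ |

### 2.3. Covering Numbers, Rademacher Complexity, and VC Dimension

The *uniform entropy* of a function class $T$ is $H(\gamma)=\sup_Q\log\mathcal N(\gamma,T,L^2(Q))$, where $Q$ ranges over finitely supported probability measures. Centers of covers need not belong to $T$. For the loss class, let $H_{2n}$ be the same supremum over measures with at most $2n$ atoms, and put

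$$J_n=B+\int_0^B\sqrt{H_{2n}(\gamma)}\,d\gamma,\qquad J=\sup_nJ_n.$$

Write $\widehat{\mathfrak R}_m=\mathbb E_\varepsilon\sup_f m^{-1}\sum_{i\le m}\varepsilon_i\ell_f(z_i)$ for the empirical Rademacher complexity.

**Lemma 1.** *(a) If the sets $\{\ell_f\le t\}$ have VC dimension $V\ge1$, then $J\le CB\sqrt V$.*

*(b) If $\widehat{\mathfrak R}_m\le\tau/\sqrt m$ for all samples of all sizes $m$, then $H(\gamma)\le C\tau^2/\gamma^2$ and $J_n\le C(B+\tau\log(en))$.*

The hypothesis in (a) is Assumption 2′ of Khim et al. We do not need it.

## 3. Uniform Convergence Results

Our main result is the following.

**Theorem 1.** *For every weight $w$, loss class, distribution $P$, sample size $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta_n(w)\le\sup_{f\in\mathcal F}\rho_w(F_{f,n},F_f)\le\frac C{\sqrt n}\Big(V_*(w)J_n+\sigma(w)B\sqrt{\log(2/\delta)}\Big).$$

Since $\rho_w$ is monotone in $w$, the same event covers all weights dominated by $w$. For CVaR the bound reads

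$$\Delta_n\le C\,\frac{J_n\sqrt{\log(e/\alpha)}+B\sqrt{\log(2/\delta)}}{\sqrt{\alpha n}}.\tag{3}$$

### 3.1. Optimality for Every Weight

Both terms of Theorem 1 are necessary for each individual weight.

**Theorem 2.** *Let $w$ be any weight, $D\ge1$, $0<\delta\le1/4$, and*

$$0<R<V_*(w)D+\sigma(w)\sqrt{\log(2/\delta)}.$$

*There are a finite loss class with values in $[0,B]$ and $J\le CBD$, and a distribution $P$, such that*

$$\liminf_{n\to\infty}\mathbb P\big(\Delta_n(w)>cBR/\sqrt n\big)>\delta.$$

Together, the two theorems give a characterization.

**Corollary 1.** *The least constant $C_w\in[0,\infty]$ such that $\mathbb E\Delta_n(w)\le C_wJ/\sqrt n$ for all loss classes, distributions and sample sizes satisfies*

$$cV_*(w)\le C_w\le CV_*(w).$$

For the upper bound, integrate Theorem 1 over $\delta$. For the lower bound, take $D=1$ and $\delta=1/4$ in Theorem 2.

There is no analogue of (3) with Rademacher complexity in place of $J_n/\sqrt n$.

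**Proposition 1.** *For each $\alpha\in(0,1)$ there is a finite class of losses in $[0,1]$ with $\widehat{\mathfrak R}_m\le4/\sqrt m$ on every sample of every size $m$, and a distribution under which CVaR at level $\alpha$ satisfies $\liminf_n\sqrt n\,\mathbb E\Delta_n\ge1/(3\alpha)$.*

By Lemma 1(b), Theorem 1 does give a worst-case Rademacher bound with an extra factor $\log(en)$.

### 3.2. Arbitrary Integrable Weight Functions

Let $v(s)=(\bar s\log(e/\bar s))^{-1/2}$, and define

$$\omega_w(r)=\sup\Big\{\int_Iw:\ I\subset[0,1]\text{ an interval},\ \int_Iv\le r\Big\}.$$

**Theorem 3.** *(a) With probability at least $1-\delta$, simultaneously for all weights $w$,*

$$\Delta_n(w)\le CB\,\omega_w\!\left(\frac{J_n\log\log(16n)+B\sqrt{\log(2/\delta)}}{B\sqrt n}\right).$$

*(b) For every $w$, $n$ and $D\ge1$ there is a finite loss class with $J\le CBD$ for which every estimator of $(\mathcal{LR}_w(f))_{f\in\mathcal F}$ has uniform error at least $cB\,\omega_w(D/\sqrt n)$, with probability at least $1/2$ under some $P$.*

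Since $\omega_w$ is subadditive, the two parts match up to a factor $\log\log(16n)$ at constant confidence. This factor cannot be replaced by a constant, because $\omega_v(r)\le r$ while $V_*(v)=\infty$.

For CVaR, $\omega_w(r)\ge c\min\{1,r\sqrt{\log(e/\alpha)/\alpha}\}$. So at constant confidence, the minimum of (3) and $B$ is minimax optimal at every sample size.

## 4. Logistic Regression Example

Let $X$ lie in the unit ball of a separable Hilbert space of dimension $d\le\infty$, and let $Y\in\{\pm1\}$. Consider the losses $\log(1+e^{-Y\langle\vartheta,X\rangle})$ with $\|\vartheta\|\le r$.

**Corollary 2.** *For every distribution of $(X,Y)$, with probability at least $1-\delta$,*

$$\Delta_n(w)\le\frac{C(1+r)}{\sqrt n}\Big(V_*(w)\log\big(e\min(d,n)\big)+\sigma(w)\sqrt{\log(2/\delta)}\Big).$$

The corresponding results of Khim et al. assume uniformly distributed covariates and a lower bound on $\|\vartheta\|$, and they depend polynomially on $d$. Corollary 2 needs neither assumption. It also applies to kernel logistic regression under the Tversky–Kahneman weights.

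## 5. Proofs

Here we derive Theorem 1 from two lemmas proved in Appendix B. By scaling, take $B=1$. We may assume $V_*(w)<\infty$, and we write $\sigma=\sigma(w)$. The first lemma linearizes $W$.

**Lemma 2.** *(a) For each $f$, $\mathbb E\rho_w(F_{f,n},F_f)\le4\sigma/\sqrt n$.*

*(b) There is a sequence $b'$ with $\|b'\|_*\le CV_*(w)$ and $\sup_jb'_j\le C\sigma$ with the following property. If $u,u'\in[0,1]$ have midpoint $s$ and $2^{-j}<\bar s\le2^{1-j}$, then*

$$|W(u)-W(u')|\le2^{j/2}b'_j|u-u'|.$$

The second lemma is the core of the argument.

**Lemma 3.** *Let $\bar P$ be uniform on a finite set $\Omega$, with $L^2$ norm $\|\cdot\|$, and let $T\subset[0,1]^\Omega$ have uniform entropy $H$. Let $G$ be a random linear functional on $\mathbb R^\Omega$ such that $\mathbb P(|G(\phi)|>s\|\phi\|)\le2e^{-s^2/8}$ for all $\phi$ and $s>0$. Put*

$$I_j(x)=\{t\in[0,1):2^{-j}<\bar P(x>t)\le2^{1-j}\}.$$

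*Then, for every nonnegative sequence $b$,*

$$\mathbb E\sup_{x\in T}\sum_{j\ge1}2^{j/2}b_j\int_{I_j(x)}|G(\mathbf 1_{x>t})|\,dt\le C\|b\|_*\Big(1+\int_0^1\sqrt{H(\gamma)}\,d\gamma\Big).$$

**Proof of Theorem 1.** Let $F'_{f,n}$ come from an independent second sample $Z'_1,\dots,Z'_n$. By Lemma 2(a), each fixed $f$ satisfies $\rho_w(F'_{f,n},F_f)\le8\sigma/\sqrt n$ with probability at least $1/2$. Conditioning on the first sample and using the triangle inequality gives

$$\mathbb P\Big(\sup_f\rho_w(F_{f,n},F_f)>a+\frac{8\sigma}{\sqrt n}\Big)\le2\,\mathbb P\Big(\sup_f\rho_w(F_{f,n},F'_{f,n})>a\Big).\tag{4}$$

Swap $Z_i$ and $Z_i'$ according to independent signs $\varepsilon_i$. This preserves the joint law. Now condition on the unswapped points.

Let $\Omega=[n]\times\{0,1\}$ index these points, and let $T$ consist of the loss vectors $x$ and their reflections $1-x$. The uniform entropy of $T$ is at most $H_{2n}+\log2$. Set

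$$G(\phi)=n^{-1/2}\sum_i\varepsilon_i\big(\phi(i,0)-\phi(i,1)\big).$$

The coefficient vector has Euclidean norm at most $2\|\phi\|$, so Hoeffding's inequality gives the tail bound required in Lemma 3. Let $\Psi(\varepsilon)$ be the supremum in that lemma for the sequence $b'$.

At level $t$, the two empirical distribution functions differ by $|G(\mathbf 1_{x>t})|/\sqrt n$. Their midpoint is $1-\bar P(x>t)$, which does not depend on $\varepsilon$. If the midpoint is $0$ or $1$, they coincide. Also $G(1)=0$, so $|G(\mathbf 1_{x>t})|=|G(\mathbf 1_{1-x>1-t})|$ for almost every $t$.

Apply Lemma 2(b), using $x$ where $\bar P(x>t)\le1/2$ and $1-x$ elsewhere. This gives

$$\sup_f\rho_w(F_{f,n},F'_{f,n})\le2\Psi(\varepsilon)/\sqrt n.$$

The function $\Psi$ is convex. It is $3\sup_jb_j'$-Lipschitz, because $\|\mathbf 1_{x>t}\|\le2^{(1-j)/2}$ on $I_j(x)$. By Lemma 3 and convex concentration (Appendix E), with probability at least $1-\delta/2$,

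$$\Psi\le CV_*(w)J_n+C\sigma\sqrt{\log(2/\delta)}.$$

Substituting into (4) proves the theorem. ∎

## 6. Discussion

Tail variation is, up to universal constants, the cost of rank-weighting under a uniform entropy condition. Three questions remain. The lower bound in Theorem 2 is asymptotic in $n$, and at fixed $n$ a factor $\log\log n$ separates our bounds for general weights. Our complexity measure is distribution-free, so (1) can be smaller for a bounded weight and a favorable distribution; a data-dependent form of Theorem 1 would be useful. Finally, we do not know whether the factor $\log(e\min(d,n))$ in Corollary 2 can be removed for all weights.

## References

Bartl, D. and Mendelson, S. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Burgh, J. and Melo, E. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

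Chu, Y. and Raginsky, M. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

Giné, E. and Koltchinskii, V. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 2006.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Khim, J., Leqi, L., Prasad, A., and Ravikumar, P. Uniform convergence of rank-weighted learning. *ICML*, 2020.

Lee, J., Park, S., and Shin, J. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.

Leqi, L., Huang, A., Lipton, Z. C., and Azizzadenesheli, K. Supervised learning with general risk functionals. *ICML*, 2022.

Mansouri, E. M. The privacy price of tail-risk learning: Effective tail sample size in differentially private CVaR optimization. arXiv:2605.16219, 2026.

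Maurer, A., Parletta, D. A., Paudice, A., and Pontil, M. Robust unsupervised learning via L-statistic minimization. *ICML*, 2021.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

Tversky, A. and Kahneman, D. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 1992.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A. Organization

Appendix B proves Lemmas 2 and 3 and Theorem 3(a). Appendix C contains the lower bounds. Appendix D proves Lemma 1 and Corollary 2. Appendix E lists the standard results we use, and Appendix F verifies Table 1.

## B. Main Proofs

**Proof of Lemma 2.** (a) Almost everywhere, $w(s)\le\sigma/\sqrt{\bar s}$. Therefore

$$|W(u)-W(u')|\le2\sigma\big(|\sqrt u-\sqrt{u'}|+|\sqrt{1-u}-\sqrt{1-u'}|\big).$$

A binomial proportion $\hat p$ with mean $p>0$ satisfies $\mathbb E|\sqrt{\hat p}-\sqrt p|\le\mathbb E|\hat p-p|/\sqrt p\le n^{-1/2}$. Integrate over $t$.

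(b) Let $I$ be the interval between $u$ and $u'$. Its half-length is at most $\bar s$, so it meets only blocks $i\ge j-2$. If $|I|\le\bar s$, it meets only blocks $i\le j$. Otherwise $|I|>2^{-j}$, while block $i$ has measure $2^{-i}$. In both cases block $i$ occupies at most a fraction $2^{j-i}$ of $I$.

The average of $w$ over $I$ is thus at most $2^{j/2}b_j'$, where

$$b_j'=\sum_{k\ge-2}2^{-k/2}b_{j+k}(w),\qquad b_i(w)=0\text{ for }i\le0.$$

It remains to check that $\|(b_{j+k})_j\|_*\le\sqrt3\,\|b\|_*$ for $k\ge-2$. Shift an index sequence by $k$ and discard nonpositive indices. All surviving gaps but the first are unchanged. The first was at most $j_i$ and becomes $j_i+k\ge j_i/3$. ∎

The proof of Lemma 3 needs covers that approximate each function on its own upper tail. We build them in two lemmas. Bounding a packing by random sampling goes back to Dudley (1978). Repeatedly covering what remains is in the spirit of boosting arguments for sample compression (Moran & Yehudayoff, 2016). Chaining of level-set indicators integrated over the level also appears in Bartl & Mendelson (2026).

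Fix $c_0=2^{-10}$ and $\theta=5/2$, and put

$$h_l=\sum_{k=0}^l3^{l-k}\big(1+H(c_02^{-k})\big).$$

Then $h_l$ is increasing and $h_l\ge3^l$. Since $\sqrt3<2$,

$$\sum_{l\ge0}2^{-l}\sqrt{h_l}\le C\Big(1+\int_0^1\sqrt{H(\gamma)}\,d\gamma\Big).\tag{5}$$

**Lemma 4.** *Let $\nu$ be a measure of mass at most $M$ on a finite set, and let $0<u\le M$ and $r>0$. Let $Y$ be a class with uniform entropy at most $H$, with a set $A_y$ attached to each $y\in Y$. There is a set $Y_0\subset Y$ with*

$$\log|Y_0|\le C\log(2M/u)\big(1+H(c_0r)\big)$$

*such that every $y\in Y$ has a center $y'\in Y_0$ satisfying*

$$\nu\big(A\cap\{|y-y'|>r\}\big)\le\tfrac1{32}\max\{u,\nu(A)\}\quad\text{for both }A=A_y\text{ and }A=A_{y'}.\tag{6}$$

*Proof.* Say that $y$ *detects* $y'$ if the inequality in (6) fails for $A=A_y$. We bound the size of any finite $Y_0$ in which, for each pair of distinct members, one detects the other. A maximal such set then has the required property.

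A function with $\nu(A_y)\le u/32$ detects nothing, so $Y_0$ has at most one such member. For any other $y\in Y_0$, let $Q_y=\nu(\cdot\mid A_y)$. If $y$ detects $y'$, then $\min\{1,|y-y'|/r\}$ has $Q_y$-mean greater than $1/32$.

Call a $k$-tuple of points *good for $y$* if every $y'\in Y_0$ detected by $y$ is at empirical $L^2$ distance at least $r/64$ from $y$ on that tuple. Take $k=\lceil C(1+H(c_0r))\rceil$. By Pollard's inequality with deviation $1/64$, a tuple drawn from $Q_y^k$ is good for $y$ with probability at least $1/2$.

The normalization of $\nu$ dominates $(u/32M)Q_y$. So a tuple drawn from the normalized $\nu$ is good for $y$ with probability at least $\frac12(u/32M)^k$.

The functions for which a given tuple is good are $r/64$-separated on that tuple, so there are at most $e^{H(c_0r)}$ of them. Taking expectations gives $|Y_0|\le1+2(32M/u)^ke^{H(c_0r)}$. ∎

**Lemma 5.** *Let $\nu$ be a measure on a finite set, $l\ge0$ an integer, and $\Lambda\ge1$. Let $Y$ be a class of $[-1,1]$-valued functions with uniform entropy at most $H$, each satisfying*

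$$\nu(y>0)\le1,\qquad\nu(y>-2^{-k})\le2^{\Lambda\theta^{l-k}}\quad(-1\le k\le l).\tag{7}$$

*Then $Y$ has a subset of size at most $e^{C\Lambda h_l}$ containing, for each $y\in Y$, some $\hat y$ with*

$$\nu\big(|y_+-\hat y_+|>2^{i-l}\big)\le16\cdot8^{-i}\quad\text{for all integers }i\ge0.$$

*Proof.* We refine a partition of $Y$ repeatedly, starting from a single cell. A *refinement* applies Lemma 4 to each cell, with $\nu$ restricted to a set that depends only on the cell, and splits the cell according to the centers. Throughout, $i=l-k$.

*First pass.* For $k=0,\dots,l$ we attach to each cell a set $U_k$ such that

$$\nu(\{y>0\}\setminus U_k)\le8^{-i-1}\quad\text{for all }y\text{ in the cell}.\tag{8}$$

Let $U_0$ be the whole space. Its mass is at most $2^{\Lambda\theta^{l+1}}$, by (7) with $k=-1$.

Given $U_{k-1}$, start with $V=\emptyset$ and repeat the following step $i+1$ times. Refine on $U_{k-1}$ with

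$$A_y=(\{y>0\}\cap U_{k-1})\setminus V,\qquad u=8^{-i-1},\qquad r=2^{-k},$$

and in the new cell with center $y'$, add $\{y'>-r\}$ to $V$.

After each step the new $A_y$ lies in the old $A_y$ intersected with $\{|y-y'|>r\}$. So at the end $\nu(A_y)\le\max\{u/32,32^{-i-1}\}\le u/4$. Set $U_k=V$. The mass it misses is at most $u/8+u/4$, which proves (8). By (7), $\nu(U_k)\le(i+1)2^{\Lambda\theta^i}$.

*Second pass.* For $i=0,\dots,l$ we attach to each cell a function $\phi_i\in\{0\}\cup\{y_+:y\in Y\}$ such that

$$\nu(|y_+-\phi_i|>2^{i-l})\le8^{-i}\quad\text{for all }y\text{ in the cell}.\tag{9}$$

Take $\phi_0=0$. Given $\phi_{i-1}$, let $A_y'=\{|y_+-\phi_{i-1}|>2^{i-1-l}\}$ and $U=U_k\cup\{\phi_{i-1}>0\}$. By (8), $\nu(A'_y\setminus U)\le8^{-i-1}$.

Refine on $U$ with $A_y=A'_y\cap U$, $u=8^{1-i}$ and $r=2^{-k}$. Let $\phi_i=y'_+$, where $y'$ is the center. The set $\{|y_+-y'_+|>r\}$ lies in $(A'_y\cup A'_{y'})\cap\{|y-y'|>r\}$. Its mass is therefore at most $2u/32+2\cdot8^{-i-1}\le8^{-i}$, which proves (9).

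*Counting.* At scale $2^{-k}$ there are at most $i+2$ refinements. In each we can take $M=(i+2)2^{\Lambda\theta^{i+2}}$, and $u\ge8^{-i-1}$. Since $\theta<3$, the logarithm of the number of final cells is at most

$$C\Lambda\sum_{k=0}^l(l-k+2)\theta^{l-k}\big(1+H(c_02^{-k})\big)\le C\Lambda h_l.$$

Choose one $\hat y$ from each final cell. For $1\le i\le l$, the conclusion follows from (9) at $i-1$ and the triangle inequality. For $i=0$ it follows from (7), and for $i>l$ the set in question is empty. ∎

**Proof of Lemma 3.** Assume $\|b\|_*<\infty$ and fix $x\in T$. Write $S(t)=\bar P(x>t)$ and $q_j=\min\{t\ge0:S(t)\le2^{1-j}\}$. Then $I_j=[q_j,q_{j+1})$. Let $L_j=|I_j|$, and let $a(t)=2^{j/2}b_j$ on $I_j$. Only finitely many $L_j$ are nonzero. All integrals in $t$ are over subsets of $\bigcup_jI_j$.

*Step 1: assigning a cost to each level.* For $r>0$ let $m_j(r)=\#\{1\le i\le j:q_i\ge q_j-r\}$. If $i=j-m_j(r)$ is positive, then $q_i<q_j-r$. Hence, in all cases,

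$$S(q_j-r)\le2^{1-j+m_j(r)}.\tag{10}$$

Note that $m_j(r)=j$ for $r\ge1$. For $l\ge0$, let $p_l(j)$ be the least integer $p\ge0$ such that

$$m_j(2^{-k})\le2^p\theta^{l-k}\quad\text{for all }0\le k\le l.$$

The inequality then holds for $k=-1$ too. Since $m_j$ is nondecreasing and $\theta\le4$,

$$p_l(j)\le p_{l-1}(j)\le p_l(j)+2.\tag{11}$$

Define

$$E_{l,p}=\bigcup_{j:\,p_l(j)=p}I_j,\qquad\mu_{l,p}=\sum_{j:\,p_l(j)=p}b_j^2\min\{L_j,2^{-l}\}.$$

*Step 2: summing the costs.* We show that

$$\sum_{p\ge0}\sqrt{2^p\mu_{l,p}}\le C2^{-l/2}\|b\|_*.\tag{12}$$

Let $\Phi_r(\zeta)^2=\sum_{j:\,m_j(r)>\zeta^2}b_j^2\min\{L_j,r\}$. We first claim that $\int_0^\infty\Phi_r\le C\sqrt r\,\|b\|_*$.

Put $\pi_j=\lfloor q_j/r\rfloor$ and $m'_j=\#\{1\le i\le j:\pi_i\ge\pi_j-1\}$, so that $m_j'\ge m_j(r)$. Group the indices with $L_j>0$ by the pair $(\pi_j,\lfloor\log_2m'_j\rfloor)$. Within a group, the intervals $[q_j,q_j+\min\{L_j,r\})$ are disjoint and lie in an interval of length $2r$. So their lengths sum to at most $2r$.

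From each group choose a representative with the largest $b_j$. Split the representatives into four increasing sequences according to the parities of the two labels. Consider a representative $j$ with $\lfloor\log_2m_j'\rfloor=i$, and its predecessor $j'$ in its sequence.

- If $\pi_{j'}=\pi_j$, then $j-j'=m'_j-m'_{j'}>2^{i-1}$.
- If $\pi_{j'}\le\pi_j-2$, or if $j$ is first in its sequence, its gap is at least $m_j'\ge2^i$.

Every member $j''$ of the group has $m_{j''}(r)<2^{i+1}$, which is less than four times this gap. Thus $\Phi_r(\zeta)^2$ is at most $2r$ times the sum of $b_j^2$ over representatives with gap greater than $\zeta^2/4$. Applying Definition 1 to the four sequences proves the claim.

If $p_l(j)=p$, then $m_j(2^{-k})>2^{p-1}\theta^{l-k}$ for some $0\le k\le l$. For $p=0$, take $k=l$. Hence

$$\sqrt{\mu_{l,p}}\le\sum_{k=0}^l\Phi_{2^{-k}}\big((2^{p-1}\theta^{l-k})^{1/2}\big).$$

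Each $\Phi_r$ is nonincreasing, so we may compare the sum over $p$ with an integral. The left side of (12) is then at most $C\|b\|_*\sum_{k\le l}\theta^{-(l-k)/2}2^{-k/2}$. Since $\theta>2$, this proves (12).

*Step 3: approximating level sets.* Fix $l$ and $p$. Write $\gamma=2^{-l}$, $\mu=\mu_{l,p}$ and $\Gamma=\{0,\gamma,\dots,1\}$. Let $s(t)$ be the least point of $\Gamma$ that is at least $t$.

We construct a nonempty set $T_{l,p}\subset T$, not depending on $x$, of size at most $e^{C2^ph_l}$. For each $x$ it contains some $\hat x$ such that

$$e_{l,p}:=\Big\|\int_{E_{l,p}}a(t)\,\big|\mathbf 1_{\hat x>s(t)+\gamma}-\mathbf 1_{x>t}\big|\,dt\Big\|\le C\sqrt{\gamma\mu}.\tag{13}$$

If $\mu=0$, any $\hat x$ works, so suppose $\mu>0$. In this step, sums over $j$ are restricted to $p_l(j)=p$. For $s\in\Gamma$ let

$$\kappa_s^0=\frac1{8\mu}\sum_{j:\,s(q_j)=s}2^jb_j^2\min\{L_j,\gamma\}.$$

Let $\kappa_s$ be the least integer power of two that is at least $\max\{\kappa_s^0,\gamma/4\}$. Then $\kappa_s\le2\kappa_s^0+\gamma/4$.

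On $\Omega\times\Gamma$ define $\nu=\bar P\otimes\kappa$ and $y(z,s)=x(z)-s$. Since $S(q_j)\le2^{1-j}$ and $|\Gamma|\gamma/4\le1/2$, we have $\nu(y>0)\le\frac12+\frac12$. In the same way, (10) gives $\nu(y>-2^{-k})\le\frac122^{2^p\theta^{l-k}}+\frac12$. So (7) holds with $\Lambda=2^p$.

Each index $j$ in the sum satisfies $j=m_j(1)\le2^p\theta^l$, so $2^{-l-2}\le\kappa_s\le2^{2^p\theta^l}$. As $x$ varies, the number of possible vectors $\kappa$ is at most

$$(2^p\theta^l+l+3)^{2^l+1}\le e^{C2^ph_l}.$$

For each $\kappa$, apply Lemma 5 to the functions $y$ arising from those $x$ that produce $\kappa$. This class has uniform entropy at most $H$, since differences do not depend on $s$. Let $T_{l,p}$ collect the resulting functions $\hat x$, together with one arbitrary element of $T$. With $d(z,s)=|(x(z)-s)_+-(\hat x(z)-s)_+|$, we obtain

$$\nu(d>2^i\gamma)\le16\cdot8^{-i}\qquad(i\ge0).\tag{14}$$

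To prove (13), fix $z$ and consider the $t\in E_{l,p}$ at which the two indicators differ.

First take those with $t<x(z)\le t+3\gamma$. By Cauchy–Schwarz, their squared contribution to the integral is at most

$$3\gamma\sum_j2^jb_j^2\min\{L_j,3\gamma\}\,\mathbf 1\{x(z)>q_j\}.$$

This has $\bar P$-mean at most $18\gamma\mu$.

For any other such $t$, with $s=s(t)$, one of two cases holds:

- $x(z)\le s$ and $\hat x(z)>s+\gamma$;
- $\hat x(z)\le s+\gamma$ and $x(z)>s+2\gamma$.

In both cases $d(z,s)>\gamma$ and $0<\max\{x(z),\hat x(z)\}-t\le d(z,s)+2\gamma$. So for each $i\ge0$, those $t$ with $2^i\gamma<d(z,s(t))\le2^{i+1}\gamma$ lie in an interval of length $2^{i+2}\gamma$.

The function $d(z,\cdot)$ is nonincreasing, so such a $t$ in $I_j$ forces $d(z,s(q_j))>2^i\gamma$. By Cauchy–Schwarz, the squared contribution of these $t$ is at most

$$2^{i+2}\gamma\sum_j2^jb_j^2\min\{L_j,2^{i+2}\gamma\}\,\mathbf 1\{d(z,s(q_j))>2^i\gamma\}\le C4^i\gamma\mu\sum_{s\in\Gamma}\kappa_s\mathbf 1\{d(z,s)>2^i\gamma\}.$$

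By (14), this has $\bar P$-mean at most $C2^{-i}\gamma\mu$. Summing the square roots over $i$ proves (13).

*Step 4: chaining.* For $t\in E_{l,p}$, let $\varphi_{l,t}=\mathbf 1_{\hat x>s(t)+\gamma}$ be the approximation from Step 3. Note that $\varphi_{0,t}=0$. Let $\chi(t)$ be the sign of $G(\mathbf 1_{x>t})$, and for $l\ge1$ put

$$\psi_{l,p}=\int_{E_{l,p}}\chi(t)a(t)(\varphi_{l,t}-\varphi_{l-1,t})\,dt.$$

By (12) and (13), $\sum_pe_{l,p}\to0$ as $l\to\infty$. Hence

$$\int a(t)|G(\mathbf 1_{x>t})|\,dt=\sum_{l\ge1}\sum_{p\ge0}G(\psi_{l,p}).$$

By (11), $\|\psi_{l,p}\|\le e_{l,p}+e_{l-1,p}+e_{l-1,p+1}+e_{l-1,p+2}$.

Moreover, $\psi_{l,p}$ lies in the span of the indicators $\mathbf 1_{\hat x>s}$, $s\in\Gamma$, of four functions $\hat x$. These come from $T_{l,p}$, $T_{l-1,p}$, $T_{l-1,p+1}$ and $T_{l-1,p+2}$. There are at most $e^{C2^ph_l}$ such subspaces. They are nonrandom and have dimension at most $4(2^l+1)$.

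Let $\Theta$ be the supremum of $|G(\psi)|/\sqrt{2^ph_l}$ over all $l$, $p$ and all unit vectors $\psi$ in these subspaces. A union bound over $1/2$-nets of their unit spheres gives

$$\mathbb P(\Theta>2s)\le\sum_{l,p}2\exp\big((C-s^2/8)2^ph_l\big).$$

Since $h_l\ge3^l$, it follows that $\mathbb E\Theta\le C$. Finally, by (12) and (13), every $x\in T$ satisfies

$$\int a(t)|G(\mathbf 1_{x>t})|\,dt\le\Theta\sum_{l,p}\sqrt{2^ph_l}\,\|\psi_{l,p}\|\le C\Theta\|b\|_*\sum_l2^{-l}\sqrt{h_l}.$$

The lemma follows from (5). ∎

**Proof of Theorem 3(a).** Let $v_n=v\mathbf 1\{\bar s>1/n\}$. Then $\int(v-v_n)\le4/\sqrt n$. Also $b_j(v_n)^2\le C/j$, and $b_j(v_n)=0$ for $j>m:=\lceil\log_2(2n)\rceil$.

In Definition 1, sort the indices $j_i\le m$ into at most $1+\log_2m$ classes by the value of $\lfloor\log_2g_i\rfloor$. Each class contributes at most $(2\sum g_ib_{j_i}^2)^{1/2}$, with the sum over that class. Over all classes, $\sum_ig_i/j_i\le\sum_{j\le m}1/j$. Cauchy–Schwarz gives $V_*(v_n)\le C\log(em)\le C\log\log(16n)$.

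Let $r$ be the argument of $\omega_w$ in the statement. Theorem 1 applied to $v_n$ shows that $\sup_f\rho_v(F_{f,n},F_f)\le CBr$ with probability at least $1-\delta$.

Any interval $I$ splits into at most $1+r^{-1}\int_Iv$ intervals of $v$-mass at most $r$. Hence $\rho_w\le\omega_w(r)(B+\rho_v/r)$ for every $w$, which completes the proof. ∎

## C. Lower Bound Proofs

We take $B=1$. Replacing $\ell_f$ by $1-\ell_f$ and $w(s)$ by $w(1-s)$ changes neither the estimation errors nor the entropy. We call this *reflection*.

On a finite sample space, let $(\mathsf g_z)$ be independent centered Gaussians with variances $P(\{z\})$, and put $\mathsf g(\phi)=\sum_z\mathsf g_z\phi(z)$. Then $\sqrt n(P_n-P)\phi$ converges in law to $\mathsf g(\phi)-(P\phi)\mathsf g(1)$, jointly in $\phi$.

**Proof of Theorem 2.** One of the two terms bounding $R$ exceeds $R/2$.

Suppose it is the second. Choose $s$ with $W'(s)=w(s)$ and $w(s)\sqrt{s(1-s)\log(2/\delta)}>R/4$. Take a single loss equal to $0$ with probability $s$ and to $1$ otherwise. Then $\sqrt n\Delta_n$ converges in law to $w(s)\sqrt{s(1-s)}\,|N|$, with $N$ standard normal. The claim follows because $\mathbb P(|N|>c\sqrt{\log(2/\delta)})>\delta$.

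From now on suppose $V_*(w)D>R/2$.

*Choice of ranks.* Choose a sequence in Definition 1 whose value exceeds $R/(2D)$. In each of its blocks choose $s_i$ with $W'(s_i)=w(s_i)$, so that the value still exceeds $R/(2D)$ when $b_{j_i}$ is replaced by $\beta_i=2^{-j_i/2}w(s_i)$.

Split the indices by their residue modulo four and by whether $s_i\ge1/2$. Passing to a subsequence only increases gaps, so one of the eight subsequences has value above $R/(16D)$. Keep that subsequence, drop its zero terms, relabel, and reflect if necessary. We now have $j_1<\dots<j_K$ with

$$u_i:=1-s_i\in(2^{-j_i-1},2^{-j_i}],\qquad g_i\ge4\ \ (i\ge2).$$

Let $p_i\ge0$ be the largest integer with $2^{p_i}\le\max\{1,g_i/2\}$, and put $\Sigma_p=\sum_{i:\,p_i=p}\beta_i^2$. Since $g_i<4\cdot2^{p_i}$,

$$\sum_p\sqrt{2^p\Sigma_p}\ge R/(32D).\tag{15}$$

The numbers $M_i=2^{2^{p_i}}$ satisfy $M_1u_1\le1$, and $M_iu_i\le u_{i-1}/2$ for $i\ge2$.

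*The class.* Let $d=\lceil(KD)^2\rceil+K$. Choose sets $D_i\subset[d]$ with

$$|D_i|=\lceil(KD)^2\beta_i^2/\Sigma_{p_i}\rceil,$$

disjoint among indices with the same $p_i$. The sample space consists of one extra point and the regions $\mathcal Z_i=\{i\}\times D_i\times\{0,1\}^{2^{p_i}}$.

A predictor is a tuple $\xi=(\xi_1,\dots,\xi_d)$ of binary strings of length $2^{\max_ip_i}$. Let $A_i(\xi)$ consist of the points $(i,k,\eta)\in\mathcal Z_i$ such that $\eta$ is a prefix of $\xi_k$. The loss is $0$ at the extra point and

$$\ell_\xi=(i-1+\mathbf 1_{A_i(\xi)})/K\quad\text{on }\mathcal Z_i.$$

For fixed $k$, the points $(i,k,\eta)$ are distinct nodes of a binary tree, and $\xi_k$ selects the nodes on one path from the root. Such paths have VC dimension at most one. Indeed, a path cannot contain two incomparable nodes, nor a node without its ancestor. So the sets $\bigcup_iA_i(\xi)$ have VC dimension at most $d$. The losses are a fixed function plus $1/K$ times the indicators of these sets. Hence $J\le1+C\sqrt d/K\le CD$.

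*The distribution.* Define $a_i=u_i-\sum_{i'>i}M_{i'}a_{i'}$ for $i=K,\dots,1$. Downward induction gives $u_i/2\le a_i\le u_i$ and $\sum_{i'\ge i}M_{i'}a_{i'}\le M_iu_i$. Spread mass $M_ia_i$ uniformly on $\mathcal Z_i$, and put the remaining mass on the extra point.

Then $P(A_i(\xi))=a_i$ for every $\xi$. For $(i-1)/K\le t<i/K$, the set $\{\ell_\xi>t\}=A_i(\xi)\cup\bigcup_{i'>i}\mathcal Z_{i'}$ has probability $u_i$.

*The limit.* By the delta method, $\sqrt n\Delta_n$ converges in law to $\Upsilon=\max_\xi|X_\xi|$, where

$$X_\xi=\frac1K\sum_iw(s_i)\,\mathsf g(\mathbf 1_{A_i(\xi)})+X_0$$

and $X_0$ is a centered linear function of $\mathsf g$ that does not depend on $\xi$.

Choose each string $\xi_k$ greedily, extending it to length $2^p$ at stage $p=0,1,\dots$. At stage $p$, at most one $i$ has $p_i=p$ and $k\in D_i$. If there is one, choose the extension $\eta$ that maximizes $\mathsf g_{(i,k,\eta)}$.

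There are at least $\max\{2,2^{2^{p-1}}\}$ candidates. They are independent of each other and of the earlier stages, and each has variance $a_i/|D_i|$. So the expected maximum is at least $c(2^pa_i/|D_i|)^{1/2}$. By (15),

$$\mathbb E\Upsilon\ge\frac cK\sum_i\beta_i\sqrt{2^{p_i}|D_i|}\ge cD\sum_p\sqrt{2^p\Sigma_p}\ge cR.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\Upsilon\le\max_\xi\mathbb EX_\xi^2\le\frac\pi2(\mathbb E\Upsilon)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(\Upsilon>\mathbb E\Upsilon/10)\ge\frac{0.81}{1+\pi/2}>\frac14.$$

The portmanteau theorem completes the proof. ∎

**Proof of Theorem 3(b).** We may assume $\int w>0$. Take a nearly optimal interval for $\omega_w(D/\sqrt n)$. Since $\int_0^1v<\infty$, it splits into a bounded number of pieces, each on one side of $1/2$ and of $v$-mass at most $\frac1{64}\min\{1,D/\sqrt n\}$.

After reflection, one piece $I=[1-a-\eta,1-a]$ satisfies $\int_Iw\ge c\,\omega_w(D/\sqrt n)$ and $u:=a+\eta\le1/2$. Since $v\ge v(u)\ge1$ on $I$,

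$$\eta\le1/64,\qquad n\eta^2\le D^2u\log(e/u).$$

Put $a'=a/8+4\eta$, $M=\lfloor1/(4a')\rfloor$ and $d=\lceil C_1D^2\rceil$, with $C_1$ chosen below. Then $u/8\le a'\le\min\{4u,1/8\}$. So $M\ge2$ and $\log M\ge c\log(e/u)$.

Chernoff's bound gives $\mathbb P(\mathrm{Bin}(d,1/M)>3d/4)\le M^{-cd}$. Greedy packing therefore yields a code $\Xi\subset[M]^d$ with Hamming distances at least $d/4$ and $|\Xi|\ge M^{cd}$.

On $([d]\times[M])\cup\{z_0,z_1\}$, let $\ell_\xi$ be the indicator of $A_\xi=\{z_1\}\cup\{(k,\xi_k):k\le d\}$, for $\xi\in\Xi$. The VC dimension is at most $d$, so $J\le CD$.

Let $P_0$ put mass $a'/d$ on each point of $[d]\times[M]$ and mass $7a/8$ on $z_1$. The remaining mass, which is at least $1/4$, goes to $z_0$. Obtain $P_\xi$ from $P_0$ by moving mass $4\eta/d$ from each $(k,\xi_k)$ to $z_0$.

Then $P_\xi(A_\xi)=a$, and $P_\xi(A_{\xi'})\ge a+\eta$ for $\xi'\ne\xi$. Under $P_\xi$, the L-risk of $\xi$ is thus below all others by at least $\int_Iw$. An estimator with uniform error less than half of this identifies $\xi$. On the other hand,

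$$n\,\mathrm{KL}(P_\xi\|P_0)\le n\chi^2(P_\xi\|P_0)\le16n\eta^2(1/a'+4)\le256D^2\log(e/u).$$

Since $\log|\Xi|\ge cC_1D^2\log(e/u)$, Fano's inequality shows that identification fails with probability at least $1/2$ once $C_1$ is a large universal constant. ∎

**Proof of Proposition 1.** Let $K=\lceil2/\alpha\rceil$, let $N$ be a large integer, and let $\Xi_0$ be a singleton. For $j=1,\dots,K$ define

$$\mathcal Z_j=[K]^{\Xi_{j-1}}\times[N],\qquad A_\xi=\{z\in\mathcal Z_j:z_\xi=1\}\ \ (\xi\in\Xi_{j-1}),$$

$$\Xi_j=\{(\xi,X):\xi\in\Xi_{j-1},\ X\subset A_\xi\}.$$

The sample space is the disjoint union of the $\mathcal Z_j$. An element $(X_1,\dots,X_K)$ of $\Xi_K$ has loss $\sum_j\lambda_j\mathbf 1_{X_j}$, where $\lambda_j=(K/|\mathcal Z_j|)^{1/2}\le N^{-1/2}$.

*Rademacher complexity.* For a sample of size $m$, write the sum of the signs at $z$ as $a_z\varepsilon_z$. Here $a_z\ge0$, the $\varepsilon_z$ are independent signs independent of $a$, and $\mathbb E\|a\|_2^2=m$. Condition on $a$, and let $a^j$ be its restriction to $\mathcal Z_j$.

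The vectors $\lambda_j(\mathbf 1_{A_\xi}-1/K)$ on $\mathcal Z_j$, for $\xi\in\Xi_{j-1}$, are orthogonal and have norm at most one. By Bessel's inequality, at most $K$ of them have inner product with $a^j$ above $\|a^j\|_2/\sqrt K$. Call those $\xi$ *exceptional*. Every other $\xi$ satisfies $\lambda_j\sum_{z\in A_\xi}a_z\le2\|a^j\|_2/\sqrt K$.

For a given loss, let $j$ be the last level whose prefix $(X_1,\dots,X_{j-1})$ is exceptional, or $j=0$ if there is none. We bound $\sum_za_z\varepsilon_z\ell(z)$ in three parts.

- The levels after $j$ contribute at most $2\sum_i\|a^i\|_2/\sqrt K\le2\|a\|_2$.
- Level $j$ contributes at most $\lambda_j(|\mathcal Z_j|/K)^{1/2}\|a\|_2=\|a\|_2$.
- The levels before $j$ contribute one of at most $K^2+1$ fixed Rademacher sums, each of variance at most $\|a\|_2^2/N$. Their expected maximum is at most $\|a\|_2$ if $N\ge2\log(K^2+1)$.

Hence $\widehat{\mathfrak R}_m\le4/\sqrt m$.

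*The error.* Let $P$ spread mass $1/K$ uniformly on each $\mathcal Z_j$. Every loss has support of probability at most $\alpha/2$. With probability tending to one, all supports also have empirical mass at most $\alpha$, and then $\Delta_n=\alpha^{-1}\max_\ell|(P_n-P)\ell|$.

In the Gaussian limit, choose $X_j=\{z\in A_\xi:\mathsf g_z>0\}$ level by level. This gives

$$\mathbb E\max_\ell\mathsf g(\ell)\ge\sum_j\lambda_j\frac{|\mathcal Z_j|}{K}\big(2\pi K|\mathcal Z_j|\big)^{-1/2}=(2\pi)^{-1/2}.$$

The centering term $(P\ell)\mathsf g(1)$ costs at most $N^{-1/2}$ in expectation. For large $N$ we have $(2\pi)^{-1/2}-N^{-1/2}\ge1/3$, and Fatou's lemma finishes the proof. ∎

## D. Complexity and Logistic Regression Proofs

**Proof of Lemma 1.** (a) Take $B=1$. Each loss is uniformly within $1/m$ of $m^{-1}\sum_{i\le m}\mathbf 1\{\ell_f>i/m\}$. Covering each indicator at radius $1/m$ gives $H(2/m)\le CVm\log(em)$. Integrating the square root gives the claim.

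(b) Let $Q$ have finitely many atoms with rational masses. Repeat the atoms in these proportions and let $m\to\infty$. The central limit theorem gives

$$\mathbb E\sup_f\sum_z\sqrt{Q(z)}\,N_z\ell_f(z)\le\tau$$

for independent standard normals $N_z$. By continuity this holds for all finitely supported $Q$. Sudakov's inequality yields $H(\gamma)\le C\tau^2/\gamma^2$.

For $\gamma<\gamma_0=B/\sqrt n$, the volume bound in dimension $2n$ gives $H_{2n}(\gamma)\le H(\gamma_0)+2n\log(3\gamma_0/\gamma)$. So the entropy integral below $\gamma_0$ is at most $C(\tau+B)$. The part above $\gamma_0$ is at most $C\tau\log(en)$. ∎

**Proof of Corollary 2.** Take $B=1+r$. The logistic loss is $1$-Lipschitz, so contraction gives $\widehat{\mathfrak R}_m\le r/\sqrt m$. Lemma 1(b) then yields $J_n\le C(1+r)\log(en)$.

If $d<\infty$, covering the parameter ball gives $H(\gamma)\le d\log(1+2r/\gamma)$, and $H(\gamma)=0$ for $\gamma\ge r$. Use this bound below $r/d$ and $H(\gamma)\le Cr^2/\gamma^2$ above it. This gives $J\le C(1+r)\log(ed)$. Now apply Theorem 1. ∎

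## E. Standard Lemmas

**Pollard's inequality** (Györfi et al., 2002, Theorem 9.1). For a class of $[0,1]$-valued functions with uniform entropy $H$ and $k$ i.i.d. points, the probability that some empirical mean differs from its expectation by more than $\epsilon$ is at most $8\exp(H(\epsilon/16)-k\epsilon^2/128)$.

**Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $\Psi$ is convex and $L$-Lipschitz on $[-1,1]^n$ in the Euclidean norm, then $\mathbb P(\Psi(\varepsilon)>\mathbb E\Psi(\varepsilon)+Ls)\le e^{-s^2/8}$.

**Entropy of VC classes** (van der Vaart & Wellner, 1996, Theorem 2.6.4). The indicators of a class of VC dimension at most $d$, where $d\ge1$, satisfy $H(\gamma)\le Cd\log(e/\gamma)$ for $0<\gamma\le1$.

**Sudakov's inequality.** For $A\subset\mathbb R^m$ and a standard Gaussian vector $N$, we have $\gamma\sqrt{\log\mathcal N(\gamma,A,\ell_2)}\le C\,\mathbb E\sup_{a\in A}\langle a,N\rangle$.

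**Fano's inequality.** Any test among the laws $(P_\xi^n)_{\xi\in\Xi}$ has maximal error probability at least $1-(n\max_\xi\mathrm{KL}(P_\xi\|P_0)+\log2)/\log|\Xi|$, for any reference law $P_0$.

## F. Proofs of Table 1

**General bounds.** For the lower bounds in (2), take $j_i=i$, or a sequence with a single index. For the upper bound, replace the $\ell_2$ sum by an $\ell_1$ sum and use $g_i\le j_i$. Since block $j$ has measure $2^{-j}$, we also have $\|w\|_{L^2}\le\|b(w)\|_2$.

**Nondecreasing weights and CVaR.** If $w\le L$ is nondecreasing and $\int w=1$, then $w(s)\le\min\{L,1/(1-s)\}$. So $b_j\le\min\{L2^{-j/2},2^{1+j/2}\}$. This gives $\sigma\le C\sqrt L$ and, by (2), $V_*\le C\sqrt{L\log(eL)}$.

For CVaR, take $L=1/\alpha$. The index $j=\lceil\log_2(2/\alpha)\rceil$ in (2) gives the matching lower bound. The interval $[1-\alpha,1]$ has $w$-mass one and $v$-mass at most $C\sqrt{\alpha/\log(e/\alpha)}$. Subdividing it gives the bound on $\omega_w$ stated in Section 3.2.

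**Tversky–Kahneman weights.** Here $w(1-u)$ is the derivative of $u^\kappa/(u^\kappa+(1-u)^\kappa)^{1/\kappa}$. Differentiation gives $w(s)\le C\bar s^{\kappa-1}$, so $b_j\le C2^{-j(\kappa-1/2)}$. Now apply (2).

**Critical weights.** For the last row, $b_j\asymp j^{-\beta}$. If $\beta\le1/2$, then $\|b\|_2=\infty$. If $\beta>1/2$, the $i$th index with gap above $\zeta^2$ is at least $i\max\{1,\zeta^2\}$. The integrand in Definition 1 is then at most $C_\beta\max\{1,\zeta\}^{-2\beta}$, which is integrable.

**Square integrability is insufficient.** Let $w$ be constant on each block, with $b_j=1/(\sqrt j\log(j+1))$. Then $\|w\|_{L^2}=\|b\|_2<\infty$. The sequences $j_i=2^i$ give $V_*(w)\ge c\sum_i2^{i/2}b_{2^i}=\infty$.
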